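# Exact Worst-Case Effect of Server Ordering and Queue Length Updates on Longest Connected Queue Policies with ON-OFF Connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a system of $L$ queues and $K$ servers with time varying ON-OFF connectivities, the Longest Connected Queue (LCQ) rule can be run with any ordering of the servers, and with or without updating the queue lengths during a slot. We show that two such policies, started from the same state and given the same arbitrary input, stay within a bounded distance forever. If at least one of them updates after every server, the gap is at most $K(L-1)$ packets in one queue and $KL(L-1)/2$ packets in total. Otherwise the factor $K$ is replaced by $2K-1$. All four values are attained under suitable tie breaking. The value $KL(L-1)/2$ is also sharp for the average occupancy of stable systems with i.i.d. slots, provided that the links within a slot may be dependent. Furthermore, perturbing the cumulative arrivals of each queue by at most $B$ moves each queue by at most $2LB$ plus a constant, and the factor $2L$ is optimal. With link rates $0$, $1$ and $2$, the gap can be exponential in $L$.

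## I. Introduction

A base station with several orthogonal subchannels makes several scheduling decisions in every time slot. The usual model is a multi-queue multi-server system in which each link between a queue and a server is ON or OFF. A natural rule gives each server to its longest connected queue. This rule leaves the designer to choose the order of the servers, the treatment of ties, and whether a server is told about the decisions made before it in the same slot. These choices change the queue lengths, which change later decisions. It is therefore not clear whether their effects accumulate over time.

The LCQ policy was introduced for one server in [2]. In [1], Halabian, Lambadaris and Lung characterized the capacity region for $K$ servers and showed that it is achieved by AS/LCQ (Any Server/Longest Connected Queue). This policy uses only the queue lengths at the beginning of the slot, and so it can waste servers. They compared it by simulation with policies that update the lengths and take the least or the most connected server first (LCSF/LCQ and MCSF/LCQ). They also suggested that updating might lead to a better occupancy bound. Delay optimal allocation in symmetric systems was studied in [3], [4]. In [4], Most Balancing (MB) policies are shown to be optimal, and LCSF/LCQ is evaluated by simulation as an approximation to them. References [5], [6] show that accounting for earlier decisions in the slot improves overflow and delay exponents when the numbers of queues and servers grow together.

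The Max-Weight (MW) policy, of which AS/LCQ is a special case, has been analysed in heavy traffic in [7], [8], [9] under statistical assumptions on the input. The closest deterministic result is [10]. For a fixed set of service vectors, it bounds the distance between an MW trajectory and a constant rate fluid solution by a network dependent constant times the fluctuation of the cumulative arrivals, plus a constant. Sensitivity between two arbitrary perturbations of a dynamical system is considered in [11]. Comparing two policies through their common fluid solution gives a bound that grows with the fluctuations of the input, and hence typically with time.

In this paper, we ask how far apart two versions of LCQ can be driven by the same input, and we determine the exact worst case for every $L$ and $K$. The upper bound holds for all arrival and ON-OFF connectivity sequences, including overloaded ones, and does not depend on time. It also gives the optimal factor $2L$ for the sensitivity to cumulative arrivals. We then show that the bound for updating policies cannot be improved for steady state averages, when dependence among the links of one slot is allowed. For independent links, we confirm the suggestion of [1] and show that AS/LCQ itself inherits the improved bound up to an additive constant.

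Our method has several precedents. Confining the difference of two trajectories to an invariant convex set is the approach of [12] to the Skorokhod problem. Our difference vector moves much like the chips in the game of [13], and permutohedra are known to trap related chip-firing processes [14]. Boundedness without sharp constants can also be derived from the perceptron cycling theorem [15], as we do for multi-rate links.

The paper proceeds as follows. Section II describes the model. Section III defines the class of policies and states the results. Section IV gives a numerical example, and Section V concludes. The proofs are in the appendices.

## II. Model Description

We use the time slotted model of [1], with $L\ge2$ infinite buffers and $K\ge1$ servers. In slot $t$, queue $i$ is connected to server $k$ if $G_{ik}(t)=1$ and disconnected if $G_{ik}(t)=0$. At the end of the slot, $A_i(t)$ packets join queue $i$. The two sequences $G$ and $A$ form the *input*. They are arbitrary unless we state otherwise.

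A policy assigns each server to one connected queue or leaves it idle. Let $x=X(t-1)$ be the queue length vector at the beginning of slot $t$, and let $\mu_i$ be the number of servers assigned to queue $i$. Then

$$z=(x-\mu)^+,\qquad X(t)=z+A(t),\tag{1}$$

where $z$ is the vector of lengths after service. For a vector $v$ and a set $Q$ of queues, we write $v(Q)=\sum_{i\in Q}v_i$. For a random input, the average total occupancy is

$$\overline X=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{i=1}^L E[X_i(\tau)],$$

and the system is *strongly stable* if $\overline X<\infty$.

## III. Distance Between LCQ Policies

We first define a class of policies that contains the usual versions of LCQ. We then bound the distance between two of its members, show that the bound is tight, and turn to average occupancy.

### A. LCQ Policies

Give an idle server the *level* $0$, and a server assigned to queue $i$ the level $x_i$.

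**Definition 1.** Let $r\ge0$ be an integer. A policy is *$r$-LCQ* if in every slot

$$z_j\le(\text{level of server }k)+r\qquad\text{whenever }G_{jk}=1.\tag{2}$$

It is *updating $r$-LCQ* if the servers assigned to each queue $i$ can be numbered $1,\dots,\mu_i$ so that (2) still holds when the level of the $a$-th one is lowered to $x_i-(a-1)$. For $r=0$ we simply say *LCQ* and *updating LCQ*.

The following policies belong to these classes under any tie breaking.

1. *AS/LCQ* gives each server to a connected queue with the largest $x_i$. It is an LCQ policy because $z\le x$. The same holds if each server uses its own vector of lengths lying between $z$ and $x$, as happens when the lengths are refreshed only occasionally during the slot.

2. A *sequential* policy takes the servers in some order. Each server removes a packet from its currently longest connected queue, and idles if none is nonempty. The $a$-th server assigned to queue $i$ sees the length $x_i-(a-1)$, so the policy is updating LCQ. We write SEQ for the order $1,\dots,K$. The policies LCSF/LCQ and MCSF/LCQ order the servers by increasing and decreasing number of ON links.

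3. An *MB* policy [4] minimizes, subject to $\mu\le x$, the sum of the pairwise absolute differences of $z_0,z_1,\dots,z_L$, where $-z_0$ is the number of idle servers. Moving a server from $i$ (possibly $0$) to a connected queue $j$ with $z_j\ge z_i+2$ would decrease this sum. Hence an assigned server satisfies $z_j\le z_i+1=x_i-(\mu_i-1)$, and an idle server satisfies $z_j=0$. Thus MB policies are updating LCQ.

4. If each server goes to a connected queue with the largest *estimated* length, and all estimates are within an integer $e$ of the entries of $x$, then the policy is $2e$-LCQ.

### B. Upper Bound on the Distance

Consider two systems with the same connectivities. Their queue lengths are $X$ and $Y$, and their arrivals are $A$ and $A'$. Define the cumulative perturbation

$$U(t)=X(0)-Y(0)+\sum_{\tau=1}^t\big(A(\tau)-A'(\tau)\big).$$

**Theorem 1.** Let the first system use an $r$-LCQ policy and the second an $r'$-LCQ policy. Put $c=K$ if at least one of them is updating, and $c=2K-1$ otherwise. Let $B$ be an integer such that $|U_i(t)|\le B$ for all $i$ and all $0\le t\le T$. Then, for all $t\le T$ and every set $Q$ of queues,

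$$\sum_{i\in Q}\big(X_i(t)-Y_i(t)\big)\le\sum_{l=1}^{|Q|}\Big[(c+2B+r+r')(L-l)+2B+r\Big].\tag{3}$$

**Proof:** See Appendix A.

Theorem 1 can be applied with the two systems exchanged. For two LCQ policies with the same input and initial state, it therefore gives, at all times,

$$|X_i(t)-Y_i(t)|\le c(L-1),\qquad\Big|\sum_{i=1}^LX_i(t)-\sum_{i=1}^LY_i(t)\Big|\le c\binom L2.\tag{4}$$

For two LCQ policies with different arrivals, it gives

$$|X_i(t)-Y_i(t)|\le 2LB+c(L-1).\tag{5}$$

### C. Tightness of the Bound

The main construction uses the following connectivity matrices. For $l<L$, the matrix $\Gamma_l$ connects servers $1,\dots,K-1$ only to queue $l+1$, and connects server $K$ to queues $l$ and $l+1$. In $\Gamma_L$, the only ON link joins server $K$ to queue $L$.

**Theorem 2.** Let both systems start empty.

(a) Let the two policies be AS/LCQ and SEQ, in either order, or MCSF/LCQ and LCSF/LCQ, in either order. Let the first system break ties toward the larger queue index and the second toward the smaller. There is a finite common input after which

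$$X-Y=K\,(L-1,\,L-2,\,\dots,\,0).$$

(b) If both systems use AS/LCQ, there are a finite common input and a resolution of the ties after which

$$X-Y=(2K-1)(L-1,\,L-2,\,\dots,\,0).$$

(c) For any two LCQ policies, possibly identical, and any integer $B\ge1$, there are two finite inputs with the same connectivities and with $|U_i|\le B$ throughout, after which $X_1-Y_1\ge2LB-(L-1)$.

All these inputs can be chosen with at most one arrival per slot.

**Proof:** See Appendix B.

Thus (4) is exact for both values of $c$, and the factor $2L$ in (5) cannot be reduced. Part (a) also shows that, on a single sample path, updating can hurt exactly as much as it can help.

### D. Average Queue Occupancy

In this part all systems start empty. Taking expectations in (4) gives the following.

**Corollary 1.** For any random input, either all LCQ policies are strongly stable or none is. In the first case, any two of them satisfy $|\overline X-\overline Y|\le c\binom L2$.

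The inputs of Theorem 2 are carefully timed, so one might expect a much smaller gap for averages under memoryless inputs. The next theorem shows that the constant stays the same.

**Theorem 3.** Let $(X,Y)$ be run by (AS/LCQ, SEQ) or by (MCSF/LCQ, LCSF/LCQ), with ties broken as in Theorem 2(a). For every $\epsilon>0$ there is a random input under which both systems are strongly stable and

$$\overline X-\overline Y\ge K\binom L2-\epsilon.$$

In this input, the arrivals to each queue are i.i.d. Bernoulli and independent of everything else. The matrices $G(t)$ are i.i.d., with dependent entries. If both policies break ties toward the larger index, the same statement holds with $(K-1)\binom L2-\epsilon$.

**Proof:** See Appendix C.

We now return to independent links. Let all $G_{ik}(t)$ be independent, with means $p_{ik}$. Let $A(t)$ be independent of all that precedes it, including the service in slot $t$, and let $E[A_i^2(t)]\le A_{max}^2$. Define

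$$\delta=\inf_{t,\;Q\ne\emptyset}\Big\{K-\sum_{k=1}^K\prod_{i\in Q}(1-p_{ik})-\sum_{i\in Q}E[A_i(t)]\Big\}.$$

For $\delta>0$, the bound obtained in [1] for AS/LCQ is $L\big(LA_{max}^2+K(2K-1)\big)/(2\delta)$.

**Theorem 4.** Under these assumptions, if $\delta>0$, every LCQ policy satisfies

$$\overline X\le\frac{L\,(LA_{max}^2+K)}{2\delta}+K+K\binom L2.\tag{6}$$

For SEQ the last term can be omitted.

**Proof:** See Appendix D.

Analysing the updating policy thus removes the term quadratic in $K$ from the coefficient of $1/\delta$, and Theorem 1 carries this improvement over to AS/LCQ.

**Remark.** The extreme gap also occurs with independent links. Suppose that $0<p_{ik}<1$, that the arrivals are independent Bernoulli variables with constant rates in $(0,1)$, and that $\delta>0$. Take a pair of policies from Theorem 2(a), with a fixed rule for ordering equally connected servers. By (6) and Fatou's lemma, the Markov chain $(X,Y)$ almost surely visits some state infinitely often. From any state there is a positive probability of emptying both systems and then following the input of Theorem 2(a). Hence the total gap equals $K\binom L2$ infinitely often, almost surely.

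Finally, call a system *symmetric* if its links are i.i.d. Bernoulli, its arrivals are i.i.d. Bernoulli, and the two are independent. In this case MB policies minimize the total number of packets in stochastic order [4, Theorem 1]. Since they are updating LCQ, (4) gives the following.

**Corollary 2.** In a symmetric system, at every time and every load, the expected total occupancy of any LCQ policy exceeds the minimum over all causal policies by at most $K\binom L2$.

### E. Discussion

Insensitivity to the server order does not follow from work conservation. Take two queues, each receiving one packet per slot, with initial state $(1,2)$. Connect server 1 to queue 1 and server 2 to both queues. Use the rule of serving the shortest nonempty connected queue, which is also simulated in [1]. If server 1 goes first, the state is always $(1,2)$. If server 2 goes first, the state at time $t$ is $(1,2+t)$.

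The small constants in (4) depend on the ON-OFF assumption. In the multi-rate model of [16], server $k$ can remove up to $G_{ik}(t)\in\{0,\dots,R\}$ packets from the queue $i$ that it chooses. MW chooses $i$ to maximize $G_{ik}x_i$. Sequential MW does the same with the current lengths, taking the servers in the order $1,\dots,K$.

**Proposition 1.** Let $X$ and $Y$ be run by MW and sequential MW, with any tie breaking, from the empty state and with a common input. Then $\|X(t)-Y(t)\|$ is bounded by a constant depending only on $L$, $K$ and $R$. However, for $K=R=2$ there is an input after which $X\ge Y$ and

$$X_1-Y_1\ge3\,(2^{L-1}-1).$$

**Proof:** See Appendix E.

## IV. Numerical Example

The table follows the construction of Theorem 2(a) for $L=K=2$. AS/LCQ breaks ties toward queue 2 and SEQ toward queue 1.

| Input | $X$ (AS/LCQ) | $Y$ (SEQ) | $X-Y$ |
|---|---|---|---|
| three arrivals to each queue | $(3,3)$ | $(3,3)$ | $(0,0)$ |
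| $\Gamma_1$ | $(3,1)$ | $(2,2)$ | $(1,-1)$ |
| $\Gamma_2$ twice | $(3,0)$ | $(2,0)$ | $(1,0)$ |
| three arrivals to queue 2, then $\Gamma_1$ | $(3,1)$ | $(1,2)$ | $(2,-1)$ |
| $\Gamma_2$ twice | $(3,0)$ | $(1,0)$ | $(2,0)$ |
| three arrivals to queue 2, then $\Gamma_1$ | $(3,1)$ | $(1,1)$ | $(2,0)$ |

In the last row the gap has already reached its maximum, and the two policies make the same decisions.

The systems simulated in [1] have $L=16$ and $K=4$. On a common input, any two of AS/LCQ, LCSF/LCQ, MCSF/LCQ and an MB policy then differ by at most $60$ packets in one queue and $480$ packets in total. With $A_{max}=1$, the occupancy bound of [1] is $352/\delta$, while (6) is $160/\delta+484$. The latter is smaller for $\delta\le0.39$.

## V. Conclusions

We found the exact worst-case distance between LCQ policies under ON-OFF connectivities. Server ordering and queue length updates change the total occupancy by at most $K\binom L2$ when one of the two policies updates, and by at most $(2K-1)\binom L2$ in general. The first constant is also sharp for averages under i.i.d. slots with dependent links. For independent links we showed that it is attained on sample paths, but we did not determine the largest possible gap in average occupancy, which may be smaller.

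## Appendix A: Proof of Theorem 1

Let $W(t)=X(t)-Y(t)-U(t)$. This integer vector is the cumulative departures of the second system minus those of the first. Define

$$\gamma=c+2B+r+r',\qquad\theta_l=B+r+\gamma(L-l),\qquad\phi(m)=\sum_{l=1}^m\theta_l.$$

We will prove that

$$W(t)(Q)\le\phi(|Q|)\qquad\text{for all }Q\text{ and all }t\le T.\tag{7}$$

Adding $U(t)(Q)\le B|Q|$ then gives (3).

Since $W(0)=0$, (7) holds at time $0$. Suppose that $w=W(t-1)$ satisfies (7) for every set. Use $x,\mu,z$ for the first system in slot $t$, and $y,\mu',z'$ for the second. Then

$$w=x-y-U(t-1),\qquad W(t)=z-z'-U(t-1).$$

We prove (7) at time $t$ by induction on $m=|Q|$. The case $m=0$ is trivial.

If $z_j\le r$ for some $j\in Q$, then $W_j(t)\le r+B\le\theta_m$. The claim follows from the claim for $Q\setminus\{j\}$.

Assume from now on that $z_j>r$ for all $j\in Q$. The first system then wastes no service in $Q$, so

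$$W(t)(Q)\le w(Q)+n,\qquad\text{where } n=\mu'(Q)-\mu(Q)\le K.$$

Let $s=\phi(m)-w(Q)$, which is a nonnegative integer. It suffices to show that $s\ge n$, and we may assume $n\ge1$.

Apply (7) for $w$ to the sets $Q\setminus J$ and $Q\cup I$. Since $\theta_l$ decreases in $l$, we obtain

$$w(J)\ge|J|\,\theta_m-s\quad\text{for }J\subseteq Q,\qquad w(I)\le|I|\,\theta_{m+1}+s\quad\text{for nonempty }I\subseteq Q^c.\tag{8}$$

Call a server *crossing* if the second system assigns it to a queue in $Q$ and the first does not. There are at least $n$ crossing servers.

Consider a crossing server, and let $j\in Q$ be its queue in the second system. It is connected to $j$ and $z_j>r$, so by (2) it is not idle in the first system. Let $i\notin Q$ be its queue there. Write its two levels as $x_i-\alpha$ and $y_j-\alpha'$, using the lowered level for an updating policy and a zero reduction otherwise. By (2),

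$$x_j-\mu_j\le x_i-\alpha+r,\qquad y_i-\mu_i'\le y_j-\alpha'+r'.$$

Moreover, $\mu_j+\mu_i'\le\mu(Q)+K-\mu'(Q)=K-n$. Adding the two inequalities and using $|U_i|,|U_j|\le B$ gives

$$w_j-w_i\le\gamma-c+K-n-\alpha-\alpha'.\tag{9}$$

*Neither policy is updating.* By (8), $w_j-w_i\ge\gamma-2s$. With $c=2K-1$, inequality (9) gives

$$2s\ge K-1+n\ge2n-1.$$

Since $s$ is an integer, $s\ge n$.

*The second policy is updating.* Let $J$ be the set of queues to which it assigns crossing servers, and let $u=|J|$. For each $j\in J$, select the crossing server at $j$ with the largest $\alpha'$. Servers at the same queue have distinct nonnegative integer values of $\alpha'$. The selected values therefore sum to at least $n-u$.

Sum (9) over the $u$ selected servers. On the left side, apply (8) to the set $J$ and separately to each of the $u$ queues $i$, which need not be distinct. With $c=K$ we get

$$u\gamma-(u+1)s\le u(\gamma-n)-(n-u).\tag{10}$$

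Hence $s\ge n-\frac{u}{u+1}>n-1$, and so $s\ge n$.

*The first policy is updating.* Let $I$ be the set of queues to which it assigns crossing servers, and let $u=|I|$. At each $i\in I$ select the crossing server with the largest $\alpha$. The selected values sum to at least $n-u$. Sum (9) over these servers, and apply (8) to the set $I$ and separately to each queue $j$. This gives (10) again, and so $s\ge n$. $\square$

## Appendix B: Proof of Theorem 2

We keep the notation $W=X-Y-U$. Arrivals will be added one at a time, in slots with no ON link. They do not change $W$. By adding common arrivals, we can give $X_l-X_{l+1}$, or $Y_l-Y_{l+1}$, any prescribed value while making all four lengths larger than $K$. We call this *preparing* queues $l$ and $l+1$.

All three parts use the same scheme, with integer parameters $g$ and $b$. Suppose that the following two operations are available.

1. If $W_l-W_{l+1}<g$, a finite input moves at least one unit from $W_{l+1}$ to $W_l$ and leaves the other coordinates unchanged.
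2. If $W_L<b$, a finite input raises $W_L$ to $b$ and leaves the other coordinates unchanged.

Each operation increases $\sum_{m=1}^LW(\{1,\dots,m\})$ by at least one. This quantity is bounded above by (7), so after finitely many operations neither applies. At that point

$$W_l\ge b+g(L-l),\qquad l=1,\dots,L.\tag{11}$$

In parts (a) and (b) we have $U=0$, and we take $b=0$ and $g=c$. Operation 2 repeats $\Gamma_L$ until queue $L$ is empty in both systems. The bound on the total in (4) forces equality in (11). It remains to construct operation 1 for these two parts.

*(a)* Suppose that $W_l-W_{l+1}\le K-1$.

First let $X$ use AS/LCQ or MCSF/LCQ. Prepare $X_l=X_{l+1}$ and apply $\Gamma_l$. In the first system, server $K$ sees a tie and serves queue $l+1$. In the second, it decides after the other servers and compares $Y_l$ with $Y_{l+1}-(K-1)$. Since $Y_{l+1}-Y_l=W_l-W_{l+1}\le K-1$, it serves queue $l$. Thus one unit moves from $W_{l+1}$ to $W_l$.

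Now let $X$ use SEQ or LCSF/LCQ. Prepare $Y_l=Y_{l+1}$, and modify $\Gamma_l$ so that servers $1,\dots,K-1$ are connected only to queue $l$. In the second system, server $K$ sees a tie and serves queue $l$. In the first, $X_l-(K-1)\le X_{l+1}$, so it serves queue $l+1$. The effect on $W$ is the same.

*(b)* Let $d=W_l-W_{l+1}\le2K-2$. Prepare $X_l=X_{l+1}$, so that $Y_{l+1}-Y_l=d$. Connect $u$ servers to these two queues and turn all other links OFF. The first system may send all $u$ servers to either queue.

If $d\le0$, the second system may send them all to queue $l$. Taking $u=K$ then moves $K$ units from $W_{l+1}$ to $W_l$.

If $d>0$, first take $u=\lceil d/2\rceil\le K-1$, with the first system serving queue $l$ and the second serving queue $l+1$. This moves $u$ units in the opposite direction and makes $W_l-W_{l+1}\le0$. Prepare again and apply the preceding step. The net transfer is $K-u\ge1$.

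*(c)* Take $b=B$ and $g=2B-1$. Arrivals to only one of the systems can set any $U_i$ to any integer in $[-B,B]$ without leaving that interval.

For operation 2, set $U_L=-B$ and repeat $\Gamma_L$ until queue $L$ is empty in both systems. Then $W_L=B$.

For operation 1, set $U_l=-B$ and $U_{l+1}=B$, and prepare $X_{l+1}=X_l+1$. Then

$$Y_l-Y_{l+1}=2B-1-(W_l-W_{l+1})\ge1.$$

Connect one server to these two queues and turn all other links OFF. By (2), the first system serves queue $l+1$ and the second serves queue $l$, as required.

Once (11) holds, set $U_1=B$. This gives $X_1-Y_1\ge2B+(2B-1)(L-1)=2LB-(L-1)$. $\square$

## Appendix C: Proof of Theorem 3

We let each queue evolve much more slowly than the next one. Queue $l$ then settles near the median of queue $l+1$, and the offsets between the two policies add up along the chain.

Fix $M\ge2$ and $0<\eta<1/2$, and put $\eta_l=\eta^{L+1-l}$. In each slot, let $G(t)=\Gamma_l$ with probability $\eta_l$ for $l=1,\dots,L$, and let $G(t)=0$ otherwise. Queue $l$ has Bernoulli arrivals of rate $\rho_l\eta_l$, where

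$$\rho_l=\tfrac12\quad(l<L),\qquad\rho_L=1-\tfrac1M.$$

*Step 1: Stability.* Each of $X$ and $Y$ is an irreducible aperiodic Markov chain. Let $V(x)=\sum_ix_i^2$. In a $\Gamma_l$ slot with $x_l>K$, condition (2) forces server $K$ onto a queue of length at least $x_l-K$. Hence in every $\Gamma_l$ slot, service lowers $V$ by at least $2(x_l-K)-1$. The drift of $V$ is therefore at most

$$L+2K+1-2\sum_l(1-\rho_l)\eta_lx_l.$$

By the Foster–Lyapunov criterion [17, Ch. 14], both chains are positive recurrent, and their means converge to finite stationary means.

*Step 2: The limit $\eta\to0$.* Let $\xi$ have the stationary law of either chain. Put $\kappa=0$ for $X$ and $\kappa=K$ for $Y$. In a $\Gamma_l$ slot, queue $l$ loses a packet exactly on the event

$$D_l=\{\xi_l\ge1,\ \xi_{l+1}<\xi_l+\kappa\}\quad(l<L),\qquad D_L=\{\xi_L\ge1\}.$$

The first $l$ queues can change only through a matrix $\Gamma_j$ or an arrival to queue $j$, with $j\le l$. The events with $j<l$ have total probability $O(\eta\eta_l)$. So does the joint occurrence of $\Gamma_l$ and an arrival to queue $l$.

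Let $H$ be an event determined by $\xi_1,\dots,\xi_{l-1}$, and let $s\ge1$. Balancing the probability flow into and out of $H\cap\{\xi_l\ge s\}$, and dividing by $\eta_l$, gives

$$\rho_lP(H,\ \xi_l=s-1)=P(H,\ \xi_l=s,\ D_l)+O(\eta).\tag{12}$$

Equating the arrival and departure rates of queue $l$ gives $\rho_l=P(D_l)+O(\eta)$. From this, subtract the sum of (12) over $s\le N$, with $H$ the whole space. We obtain

$$\rho_lP(\xi_l\ge N)=P(\xi_l>N,\ D_l)+O(N\eta)\ge P(\xi_l>N)-P(\xi_{l+1}>N)-O(N\eta),$$

where the term with $\xi_{l+1}$ is absent for $l=L$.

Take a sequence $\eta\to0$ along which the law of $\xi$ converges on the compact space $(\mathbb Z_+\cup\{\infty\})^L$. Let $q_l$ be the limiting mass of $\{\xi_l=\infty\}$, and put $q_{L+1}=0$. Letting $\eta\to0$ and then $N\to\infty$ gives $(1-\rho_l)q_l\le q_{l+1}$. Thus all $q_l$ vanish.

We identify the limit by downward induction on $l$. By (12), in the limit $\xi_L$ is independent of the earlier coordinates and has the law

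$$\pi_L^\kappa(s)=\tfrac1M\big(1-\tfrac1M\big)^s.$$

Suppose that $\xi_{l+1}$ is independent of the earlier coordinates and has a law $\pi_{l+1}^\kappa$ with full support on $\mathbb Z_+$. Then (12) shows that the conditional law of $\xi_l$, given any $H$ of positive probability, satisfies

$$\pi_l^\kappa(s-1)=2\,\pi_{l+1}^\kappa\big([0,s+\kappa)\big)\,\pi_l^\kappa(s),\qquad s\ge1.\tag{13}$$

This determines a unique law, which has full support and a geometrically decaying tail. It depends neither on $H$ nor on the chosen sequence, which completes the induction.

By (4), truncating both $X_l$ and $Y_l$ at $N$ changes the difference of their stationary means by at most

$$K(L-1)\big(P(X_l>N)+P(Y_l>N)\big).$$

Letting $\eta\to0$ and then $N\to\infty$, we conclude that

$$\lim_{\eta\to0}(\overline X-\overline Y)=\sum_{l=1}^L\big(\operatorname{mean}\pi_l^0-\operatorname{mean}\pi_l^K\big).\tag{14}$$

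*Step 3: The limit $M\to\infty$.* Call a quantity *negligible* if it is $O(M^{-n})$ for every $n$. Write $\pi_l=\pi_l^0$, and let $\nu_l$ be its mean. Let $\sigma_l$ be $\pi_l^K$ shifted to the right by $b_l=K(L-l)$. Put $F_l(s)=\pi_l([0,s))$ and $\widetilde F_l(s)=\sigma_l([0,s))$. Then (13) becomes

$$\pi_l(s-1)=2F_{l+1}(s)\,\pi_l(s)\quad(s\ge1),\qquad\sigma_l(s-1)=2\widetilde F_{l+1}(s)\,\sigma_l(s)\quad(s>b_l).\tag{15}$$

We need two preliminary facts.

First, $\nu_l=O(M)$ for every $l$. Indeed, $\nu_L=M-1$. For $s>4\nu_{l+1}$, Markov's inequality gives $F_{l+1}(s)\ge3/4$, and hence $\pi_l(s)\le\frac23\pi_l(s-1)$. Thus $\nu_l\le4\nu_{l+1}+O(1)$.

Second, $F_l(s)$ is negligible for every $l<L$ and every fixed $s$. Indeed, $F_L(s)\le s/M$. If $F_{l+1}(s)=O(1/M)$ for each fixed $s$, then applying (15) $n$ times gives $\pi_l(s)=O(M^{-n})$.

We now claim that the ratio $\psi_l(s)=\sigma_l(s)/\pi_l(s)$ is nondecreasing in $s$ and is at most $1+\epsilon_l$, where $\epsilon_l>0$ is negligible. This holds for $l=L$, since $\psi_L=1$. Assume it for $l+1$, and write $\epsilon=\epsilon_{l+1}$. Monotonicity of $\psi_{l+1}$ and its upper bound imply

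$$F_{l+1}(s)-\epsilon\big(1-F_{l+1}(s)\big)\le\widetilde F_{l+1}(s)\le F_{l+1}(s).\tag{16}$$

The function $\psi_l$ vanishes below $b_l$, and (15) gives

$$\frac{\psi_l(s-1)}{\psi_l(s)}=\frac{\widetilde F_{l+1}(s)}{F_{l+1}(s)},\qquad s>b_l.$$

Hence $\psi_l$ is nondecreasing.

Let $a$ be the smallest integer $a\ge b_l$ with $F_{l+1}(a+1)\ge\sqrt\epsilon$. Then $F_l(a)$ is negligible. If $a=b_l$, this is the second fact above. Otherwise $F_{l+1}(s)<\sqrt\epsilon$ for all $s\le a$, and summing (15) gives $F_l(a)\le2\sqrt\epsilon$.

Since $\sum_s\psi_l(s)\pi_l(s)=1$, monotonicity gives $\psi_l(a)\le1/(1-F_l(a))$. For $N>a$, (16) gives

$$\frac{\psi_l(a)}{\psi_l(N)}\ge\prod_{s=a+1}^N\Big(1-\sqrt\epsilon\,\big(1-F_{l+1}(s)\big)\Big)\ge1-\sqrt\epsilon\,\nu_{l+1}.$$

For large $M$ it follows that

$$\sup_s\psi_l(s)\le\frac1{\big(1-F_l(a)\big)\big(1-\sqrt\epsilon\,\nu_{l+1}\big)}.$$

The right side exceeds $1$ by a negligible amount, which proves the claim.

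Consequently,

$$\operatorname{mean}\pi_l^K+b_l=\operatorname{mean}\sigma_l\le(1+\epsilon_l)\nu_l=\nu_l+o(1).$$

The right side of (14) is therefore at least $\sum_lb_l-o(1)=K\binom L2-o(1)$. Choosing $M$ large and then $\eta$ small proves the first statement.

If $Y$ also breaks ties toward the larger index, its event $D_l$ has $\kappa=K-1$. The same proof then applies with $b_l=(K-1)(L-l)$. $\square$

## Appendix D: Proof of Theorem 4

We use the quadratic drift method of [1], applied to one server at a time. Let $Y$ be run by SEQ. Let $V(y)=\sum_iy_i^2$ and $f_k(Q)=1-\prod_{i\in Q}(1-p_{ik})$.

In slot $t$, let $y^{(k)}$ be the lengths seen by server $k$, and let $z$ be the lengths after all service. Let $h_k$ be the largest entry of $y^{(k)}$ among the queues connected to server $k$, with $h_k=0$ if there are none. Server $k$ lowers $V$ by at least $2h_k-1$.

The vector $y^{(k)}$ is independent of the current links of server $k$, and $y^{(k)}\ge z$. With $Q_s=\{i:z_i\ge s\}$, monotonicity of $f_k$ gives

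$$E[h_k]=E\sum_{s\ge1}f_k\big(\{i:y_i^{(k)}\ge s\}\big)\ge E\sum_{s\ge1}f_k(Q_s).$$

Let $\lambda=E[A(t)]$. Since $\sum_i\lambda_iz_i=\sum_{s\ge1}\lambda(Q_s)$, the arrivals increase $E[V]$ by at most $LA_{max}^2+2E\sum_s\lambda(Q_s)$. Exactly $\max_iz_i$ of the sets $Q_s$ are nonempty, so

$$E[V(Y(t))]-E[V(Y(t-1))]\le LA_{max}^2+K-2\delta\,E[\max_iz_i].$$

Summing over $t$ bounds the time average of $E[\max_iz_i]$ by $(LA_{max}^2+K)/(2\delta)$. Also

$$\sum_iY_i(t)\le L\max_iz_i+\sum_iA_i(t),$$

and $\sum_iE[A_i(t)]\le K$. This proves the bound for SEQ. For any other LCQ policy, apply (4) with $c=K$. $\square$

## Appendix E: Proof of Proposition 1

The perceptron cycling theorem [15] states the following. For every finite set $\mathcal V\subset\mathbb R^n$ there is a constant $C_{\mathcal V}$ such that every sequence with $w_{t+1}=w_t+v_t$, $v_t\in\mathcal V$ and $\langle w_t,v_t\rangle\le0$ satisfies $\|w_t\|\le\|w_0\|+C_{\mathcal V}$.

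In a given slot, put $\omega(x)=\sum_k\max_iG_{ik}x_i$. Every feasible departure vector $d$ satisfies $\langle x,d\rangle\le\omega(x)$ for all $x\ge0$. Under either policy, the departure vector in state $x$ satisfies

$$\langle x,d\rangle\ge\omega(x)-C,\qquad C=2K^2R^2.$$

Indeed, a server sees lengths at most $KR$ below those of $x$, so each of the $K$ choices loses weight at most $KR^2$. In addition, at most $KR$ units of service are unused, all at queues with $x_i<KR$.

Let $\Delta=X-Y$. Its increment $v$ is the departure vector of $Y$ minus that of $X$. It lies in a finite set, and the preceding inequalities give $\langle\Delta,v\rangle\le2C$. Replace $\Delta$ by $(\Delta,1)\in\mathbb R^{L+1}$. Replace each increment by the step $(v,-2C)$ followed by $2C$ steps $(0,1)$. Every step has a nonpositive inner product with the current position, so $\Delta$ is bounded.

Now let $K=R=2$, and suppose that $\Delta_l<2\Delta_{l+1}+3$. Add common arrivals so that $X_l=2X_{l+1}-1$ and these two queues hold at least four packets in both systems. Give server 1 rate 2 to queue $l+1$. Give server 2 rate 1 to queue $l$ and rate 2 to queue $l+1$. Set all other rates to zero.

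MW sends server 2 to queue $l+1$. Sequential MW sends it to queue $l$, because

$$Y_l-2(Y_{l+1}-2)=3-\Delta_l+2\Delta_{l+1}>0.$$

Thus $\Delta_l$ increases by one and $\Delta_{l+1}$ decreases by two. If $\Delta_L<0$, we can instead empty queue $L$ in both systems, which raises $\Delta_L$ to zero.

Each of these operations increases the bounded integer $\sum_l3^{L-l}\Delta_l$. We therefore reach a state with $\Delta_L\ge0$ and $\Delta_l\ge2\Delta_{l+1}+3$ for all $l<L$. In that state $\Delta_l\ge3(2^{L-l}-1)$ for every $l$. $\square$
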